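# Scalar Multiplication Can Exponentially Speed Up Tropical Circuits for 0-1 Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hertrich and Stargalla asked whether multiplication by positive constants can make $(\max,+)$-circuits smaller for some 0-1 optimization problem. We show that one such gate can produce the largest possible gap, up to polynomial factors. There are matroids on $d$ elements whose maximum basis weight has circuits of polynomial size with one scalar gate, and needs size $2^d/\mathrm{poly}(d)$ without scalar gates. For every fixed $k\ge2$, we also give explicit matroids for which one division by $k$ yields the minimum basis weight in polynomial size, while $(\min,+)$-circuits need size $2^{d^{\Omega(1)}}$ to achieve any fixed approximation factor below $k$. On sparse paving matroids, and on almost all 0-1 polytopes, size with scalar gates is quasi-polynomially equivalent to the unrestricted Boolean circuit size of the vertex set. In contrast, scalar gates can be eliminated at quasi-polynomial cost for every face of a 2-CNF polytope. As a corollary, input-convex maxout networks with integer weights can need exponentially more neurons than those with dyadic weights, even for 0-1 polytopes.

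## 1 Introduction

A *tropical circuit* evaluates a fixed sequence of maxima and additions. Such circuits are the standard model for pure dynamic programming, and exponential lower bounds for them go back to Jerrum and Snir [JS82]. Motivated by neural networks, Hertrich and Stargalla [HS26] added gates that multiply by a positive real number. The resulting *scalar tropical circuits* (STCs) compute support functions $f_P(c)=\max_{x\in P}c^\top x$ of polytopes $P$.

For bipartite perfect matchings and directed spanning trees, they proved that exponential lower bounds survive this extension. They asked whether there is any 0-1 polytope for which scalar gates reduce the size, and under which general conditions lower bounds transfer to STCs. The first question is a size analogue of a known phenomenon for the depth of ReLU networks, where fractional weights beat integer weights already for the maximum function [HHL23, BBHSY25].

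A short example shows that scalar gates do help. Call a set of edges of $K_{n,n}$ feasible if it has $n-1$ edges, has $n+1$ edges, or is a perfect matching. The maximum weight of a feasible set is

$$
\max\Big\{\mathrm{top}_{n-1}(c),\ \mathrm{top}_{n+1}(c),\ \tfrac12\Big(\sum_i\max_j c_{ij}+\sum_j\max_i c_{ij}\Big)\Big\},
$$

where $\mathrm{top}_j$ is the sum of the $j$ largest weights. To see this, let $x$ select one edge per row and $y$ one edge per column. If $x=y$, they form a perfect matching, and every perfect matching arises this way. Otherwise, moving an edge of $x\setminus y$ from $x$ to $y$ writes $(x+y)/2$ as the midpoint of two feasible sets.

The formula gives an STC of size $O(n^3)$. On the other hand, tracking the parity of the number of edges turns any tropical circuit for this problem into one for perfect matchings, with constant-factor overhead (Lemma 2.1). So tropical circuits need size $2^{\Omega(n)}$ [JS82].

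### 1.1 Our Contributions

We determine how large this gap can be, characterize the power of STCs on a broad class of polytopes, and identify a class on which they help little.

**Separating STCs from Tropical Circuits.** Every 0-1 polytope in $\mathbb R^d$ has a tropical circuit of size $O(2^d)$, obtained by branching on the coordinates. The lower bound in our main result is therefore optimal up to a polynomial factor.

**Theorem 1.** *For every sufficiently large $d$, there is a sparse paving matroid on $d$ elements whose base polytope $P$ has the following properties.*

*(a) An STC of size $d^{O(1)}$ computes $f_P$. Its only scalar gate is the output gate, which multiplies by a power of $1/2$.*

*(b) Every tropical circuit computing $f_P$ has size $\Omega(2^d/d^7)$.*

These matroids come from a probabilistic argument. The next ones are explicit, and their lower bound also covers approximation.

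**Theorem 2.** *Fix $\delta\in(0,1]$. For every sufficiently large prime $p$ and every integer $2\le k\le\frac14\log p$, there is an explicit sparse paving matroid on $d=\Theta(p^8)$ elements whose base polytope $P$ has the following properties.*

*(a) A tropical circuit of size $d^{O(k)}$ computes $k\cdot f_P$.*

*(b) An STC of size $d^{O(1)}$ with one scalar gate computes $f_P$.*

*(c) Every $(\min,+)$-circuit that approximates the minimum basis weight within factor $k-\delta$ on all nonnegative weights has size at least $2^{p^{1/3}}$.*

For fixed $k$, the function $kf_P$ is thus easy for tropical circuits, while $f_P,2f_P,\dots,(k-1)f_P$ are all hard.

**STCs and Boolean Circuits.** Let $t\ge2$. We call a nonempty set $F\subseteq\{0,1\}^d$ *$t$-thick* if $(x+y)/2\in\operatorname{conv}F$ whenever $x,y\in\{0,1\}^d$ have Hamming distance at least $t$ and $|x|=|y|=|v|$ for some $v\in F$. Here $|x|$ is the number of ones. The bases of a sparse paving matroid are 4-thick, and almost all subsets of $\{0,1\}^d$ are $O(\log d)$-thick (Lemma 3.1).

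**Theorem 3.** *Let $F\subseteq\{0,1\}^d$ be nonempty and let $P=\operatorname{conv}F$.*

*(a) Suppose that $F$ is $t$-thick and is recognized by a Boolean circuit of size $S\ge16$ and depth $D\ge1$. Then $f_P$ has an STC of size*
$$d^{O(t)}\cdot S^{O(1+\log D/\log\log S)}.$$
*Its only scalar gate is the output gate, which multiplies by a power of $1/2$.*

*(b) If $f_P$ has an STC of size $s$, then $F$ is recognized by a Boolean circuit of size $O(d(s+1))$.*

For polylogarithmic $t$, each of the two sizes is therefore at most quasi-polynomial in $d$ and the other size. For constant $t$, Boolean circuits of polynomial size and polylogarithmic depth give STCs of polynomial size. The Birkhoff polytope shows that thickness cannot simply be dropped [HS26].

**Transferring Lower Bounds.** A *2-CNF polytope* is the convex hull of the satisfying assignments of a 2-CNF formula. Faces of such polytopes include the polytopes of stable sets, vertex covers, matchings, perfect matchings, set packings, exact covers, and order ideals.

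**Theorem 4.** *Let $P\subseteq\mathbb R^d$, $d\ge2$, be a nonempty face of a 2-CNF polytope. If $f_P$ has an STC of size $s$, then it has a tropical formula of size $(s+d)^{O(\log d)}$.*

For example, Korhonen [Kor21] proved that tropical circuits for maximum weight stable set need size $2^{\Omega(w/\Delta)}$ on every graph of treewidth $w$ and maximum degree $\Delta$. By Theorem 4, STCs need size $2^{\Omega(n/\log n)}$ on bounded-degree expanders with $n$ vertices, including bipartite ones.

**Proof Techniques.** We read an STC as an interactive proof: a maximum is a choice of the prover, and an average is a coin toss of the verifier. At the end, the prover names a 0-1 vector, and the Newton polytope consists of all achievable expectations of this vector. A sum-check protocol ensures that each infeasible vector is named with probability at most $1/2$.

This alone gives only a relaxation. To make it exact, we require all named vectors to lie in one error-correcting code. By thickness, at most one codeword violates any given valid inequality, and every other codeword has enough slack to compensate.

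**Implications on Dynamic Programs.** One final division can speed up a pure dynamic program exponentially, even for a problem that the greedy algorithm solves. Taking $k=\lfloor\frac14\log p\rfloor$ in Theorem 2 gives a minimization problem that is solved exactly in polynomial size with one division. Without scalar gates, polynomial size does not even give an $o(\log d)$-approximation.

**Implications on Neural Networks.** For input-convex neural networks (ICNNs), fractional weights can save exponentially in size.

**Corollary 5.** *For the polytopes of Theorem 1, $f_P$ is computed by a monotone rank-2 maxout network with $d^{O(1)}$ neurons and dyadic weights. Every rank-2 maxout ICNN with integer weights that computes $f_P$ exactly has at least $2^{d/2}/d^{O(1)}$ neurons.*

### 1.2 Further Related Work

The closest predecessor of our opening example is Jukna's separation of monotone read-1 and read-2 Boolean circuits [Juk22], which also tests rows and columns separately. A Boolean circuit can ignore inconsistent pairs of choices by absorption. An exact STC must instead keep their averages inside the target polytope. Our proof of Theorem 2 also separates monotone read-$(k-1)$ from read-$k$ circuits for every fixed $k\ge2$ (Section 5).

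Approximation by tropical circuits was studied by Jukna and Seiwert [JS20]. Our lower bound for it uses embedded rectangles and quadratic forms, which come from the theory of branching programs [BRS93, BJS01]. Testing a different direction in each pass is the idea behind Thathachar's read-$k$ hierarchy for that model [Tha98]. The lower bound in Theorem 1 uses the thin-set method of Gashkov and Sergeev [GS12]. The recursion in Theorem 4 follows Hyafil's depth reduction [Hya79].

The protocol in Lemma 3.3 is a standard application of sum-check [LFKN92], in the layer-by-layer form of Goldwasser, Kalai, and Rothblum [GKR15]. Its parameters correspond to the space-bounded public-coin proofs of Fortnow and Lund [FL93]. We use it to compute a support function exactly, without subtraction.

Sparse paving matroids underlie Rothvoß's lower bound on extension complexity [Rot13]. Fiorini, Huynh, and Weltge [FHW17] construct small extended formulations for sets of bounded notch with small Boolean formulas. Their construction intersects polytopes, an operation that STCs do not have.

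### 1.3 Outlook

It remains open whether Theorem 4 extends to clauses of any bounded width, and whether its overhead becomes polynomial when circuits replace formulas. We also do not know whether the scalar $1/2$ is as useful as arbitrary real scalars on all 0-1 polytopes. Theorem 3 shows this, up to quasi-polynomial overhead, for polylogarithmically thick ones. Our lower bounds do not apply to networks with negative weights between hidden neurons.

## 2 Preliminaries

**Notation.** Logarithms have base 2. We identify subsets of $[d]$ with 0-1 vectors. The coordinatewise product is $x\circ y$. For $W\subseteq[d]$, the vector $x_W$ agrees with $x$ on $W$ and is zero on the complement $\overline W$. Boolean circuits have fan-in at most two, and their size includes the inputs.

**Tropical Circuits and STCs.** We use the model of [HS26]. A tropical circuit has inputs $c_1,\dots,c_d,0$ and binary gates $\max$ and $+$. An STC also has unary gates that multiply by a positive scalar. The size is the number of binary gates.

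Each gate $g$ computes the support function of a polytope $P_g\subseteq\mathbb R^d_{\ge0}$. Inputs give $\{e_i\}$ or $\{0\}$. The three kinds of gates give convex hulls of unions, Minkowski sums, and dilations. Let $w_g$ be the vector of coordinatewise maxima over $P_g$, so that $P_g$ lies in the box $[0,w_g]$.

A gate of a tropical circuit also *produces* a set $X_g\subseteq\mathbb N^d$, defined in the same way with plain unions. Then $P_g=\operatorname{conv}X_g$. All lattice points of a 0-1 polytope are vertices. Hence, for $F\subseteq\{0,1\}^d$, a tropical circuit computes $f_{\operatorname{conv}F}$ if and only if it produces $F$.

Replacing $\max$ by $\min$ gives a $(\min,+)$-circuit, which minimizes over the produced set. It *approximates* a minimum $\mathrm{opt}(c)$ within factor $\alpha$ if its value lies in $[\mathrm{opt}(c),\alpha\,\mathrm{opt}(c)]$ for all $c\ge0$.

Our constructions allow empty sets at intermediate gates. A Minkowski sum with an empty summand is empty, and all empty gates are removed at the end.

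**Lemma 2.1.** *(a) Suppose that a nonempty set $X\subseteq\{0,1\}^d$ is accepted by a layered automaton that reads the coordinates once, in a fixed order, with at most $N$ states per layer. Then a tropical circuit of size $O(dN)$ produces $X$.*

*(b) Suppose that a tropical circuit of size $s$ produces $X$, and let $\varphi$ be a homomorphism from $\mathbb Z^d$ to a finite abelian group $\Gamma$. Then every nonempty set $X\cap\varphi^{-1}(\gamma)$ is produced by a tropical circuit of size $O(|\Gamma|^2s)$.*

*Proof.* For (a), produce the set of prefixes leading to each state. Each transition costs at most one sum and one union. For (b), produce $X_g\cap\varphi^{-1}(\gamma)$ for every gate $g$ and every $\gamma$. At a sum gate, take the union over all decompositions $\gamma=\gamma'+\gamma''$. ∎

**Sparse Paving Matroids.** Let $0<r<d$, and let $\mathcal N$ be a family of $r$-subsets of $[d]$ with pairwise Hamming distance at least 4. The remaining $r$-subsets are the bases of a *sparse paving matroid*. Members of $\mathcal N$ have rank $r-1$, and every other set $A$ has rank $\min\{|A|,r\}$. Edmonds' description of the base polytope by rank inequalities [Edm71] therefore becomes

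$$
P=\Big\{y\in[0,1]^d:\ \sum_i y_i=r,\ \ z^\top y\le r-1\text{ for all }z\in\mathcal N\Big\}.\tag{1}
$$

**Maxout Networks.** A rank-2 maxout neuron computes the maximum of two affine functions of inputs and earlier neurons. A network is *monotone* if all weights are nonnegative. It is an *ICNN* if negative weights occur only on arcs leaving inputs.

## 3 A General Upper Bound Strategy

We first show that thick sets are common. A set $F$ has *notch* at most $\nu$ if it meets every $\nu$-dimensional face of the cube; see [FHW17].

**Lemma 3.1.** *The bases of a sparse paving matroid are 4-thick. A nonempty set of notch at most $\nu$, where $\nu\ge1$, is $2\nu$-thick. A uniformly random subset of $\{0,1\}^d$ is $O(\log d)$-thick with probability $1-o(1)$.*

*Proof.* Let $x,y$ be $r$-sets at distance at least 4. Every $r$-set $z$ satisfies $z^\top(x+y)\le r+|x\cap y|\le2r-2$. So the midpoint satisfies (1).

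For the second claim, let $x,y$ have distance at least $2\nu$. Suppose that an affine function $\ell$ is nonnegative on $F$ and negative at $(x+y)/2$. Among the fractional coordinates of this midpoint, let $I$ consist of $\nu$ whose coefficients in $\ell$ have the smallest absolute values. Round the other fractional coordinates, of which there are at least $\nu$, in the direction that does not increase $\ell$. The resulting decrease is at least as large as any increase from rounding $I$. Thus $\ell$ is negative on a whole $\nu$-dimensional face, a contradiction.

Finally, the cube has $3^d$ nonempty faces, and a random set misses a given face of dimension $\lceil\log(2d)\rceil$ with probability at most $4^{-d}$. ∎

**Classes.** Fix $t\ge2$ and a prime $p$ with $d<p\le2d$. Partition $\{0,1\}^d$ into at most $p^{t-1}$ *classes* according to the values

$$\sum_{i=1}^d i^jx_i \bmod p,\qquad j=0,\dots,t-2.$$

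Members of one class have the same number of ones. Distinct members have distance at least $t$, since any $t-1$ or fewer columns of this Vandermonde matrix are independent. The next lemma turns a probabilistic guarantee into exact containment.

**Lemma 3.2.** *Let $F$ be $t$-thick, and let $C$ be a class that meets $F$. Let $\mu$ be a probability distribution on $C$ with $\mu(x)\le1/2$ for every $x\in C\setminus F$. Then the mean of $\mu$ lies in $\operatorname{conv}F$.*

*Proof.* Let $\ell$ be affine and nonnegative on $F$. We show $\mathbb E_\mu\ell\ge0$. This is clear unless $\ell(x)<0$ for some $x\in C$. In that case $x\notin F$, and thickness gives $\ell(y)\ge-\ell(x)$ for every other $y\in C$. Hence

$$\mathbb E_\mu\ell\ge\mu(x)\ell(x)-(1-\mu(x))\ell(x)=(2\mu(x)-1)\ell(x)\ge0.\qquad∎$$

Note that $\mu$ may be supported entirely on infeasible vectors.

**Queries.** Let $F$ be recognized by a Boolean circuit of size $S\ge16$ and depth $D\ge1$. Put $h=\lceil\sqrt{\log S}\rceil$, let $m$ be the least integer with $h^m>S$, and put $T=3mD$. Let $q$ be the least power of two with $q\ge4hT$. Let $\mathcal U$ be the set of pairs of univariate polynomials over $\mathbb F_q$ of degree less than $2h$.

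A *query* is a function $\pi:\{0,1\}^d\to\mathbb F_q^2$. We regard a function with values in $\mathbb F_q$ as a query by repeating its value. A query $\pi$ *reduces to* a family of queries $(\pi_\rho)_{\rho\in\mathbb F_q}$ if there is a map $\Delta:\mathcal U\to\mathbb F_q^2$ with the following property: for every $x$, some $u^x\in\mathcal U$ satisfies

$$\Delta(u^x)=\pi(x)\qquad\text{and}\qquad u^x(\rho)=\pi_\rho(x)\ \text{ for all }\rho\in\mathbb F_q.$$

**Lemma 3.3.** *There are sets $\Pi_0,\dots,\Pi_T$ of at most $q^{3m}$ queries each, such that:*

- *$\Pi_0$ contains the indicator function $\chi_F$;*
- *for $i<T$, each query in $\Pi_i$ reduces to a family of queries in $\Pi_{i+1}$;*
- *each query in $\Pi_T$ is an affine function of $x$ over $\mathbb F_q$.*

*Proof.* Choose $H\subseteq\mathbb F_q$ with $|H|=h$. Take one register for each gate and one for the constant 1, and index them by elements of $H^m$. Unused indices hold zero.

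Initially, the input registers hold $x$ and all other gates hold zero. In each round, evaluate all non-input gates simultaneously. Let $y^j$ be the register contents after $j$ rounds. The output register of $y^D$ holds $\chi_F(x)$.

Let $V_j$ be the $m$-variate polynomial of individual degree less than $h$ that agrees with $y^j$ on $H^m$. It depends on $x$. The function $\chi_F$ is an evaluation of $V_D$, and every evaluation of $V_0$ is affine in $x$. It therefore suffices to pass in $3m$ reductions from the queries $V_j(r)$ to the queries $V_{j-1}(r)$, where $r$ ranges over $\mathbb F_q^m$. Write $V=V_{j-1}$.

Every Boolean function of two bits has degree at most two over $\mathbb F_2$. Since one register holds 1, every entry of $y^j$ is a fixed linear combination of the products $y^{j-1}_ay^{j-1}_b$. The same is then true of $V_j(r)$. Interpolating the coefficients gives a polynomial $W_r$, independent of $x$ and of individual degree less than $h$, such that

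$$V_j(r)=\sum_{a,b\in H^m}\Psi_r(a,b),\qquad\Psi_r(a,b)=W_r(a,b)V(a)V(b).$$

The polynomial $\Psi_r$ has individual degree less than $2h$. For $i=0,\dots,2m$, take the queries

$$\sum_{z\in H^{2m-i}}\Psi_r(\rho_1,\dots,\rho_i,z),$$

indexed by $r$ and $\rho_1,\dots,\rho_i$. For $i<2m$, each reduces to its extensions by $\rho_{i+1}$, using $\Delta(u)=\sum_{\rho\in H}u(\rho)$. A query with $i=2m$ is a fixed function of a pair $(V(a),V(b))$ with $a,b\in\mathbb F_q^m$.

Next, for $i=0,\dots,m$, consider the pairs

$$\big(V(\rho_1,\dots,\rho_i,a_{i+1},\dots,a_m),\ V(\rho_1,\dots,\rho_i,b_{i+1},\dots,b_m)\big).$$

For $i<m$, each reduces to its extensions by $\rho_{i+1}$, using $\Delta(u_1,u_2)=(u_1(a_{i+1}),u_2(b_{i+1}))$. In the first of these $m$ reductions, compose $\Delta$ with the fixed function from the previous paragraph. At $i=m$, both components are the same evaluation of $V$. No level has more than $q^{3m}$ queries. ∎

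**From Queries to Polytopes.** Fix a class $C$ and the reductions of Lemma 3.3. For $\pi\in\Pi_i$ and $\gamma\in\mathbb F_q^2$, define

$$Q_T(\pi,\gamma)=\operatorname{conv}\{x\in C:\pi(x)=\gamma\},$$

$$Q_i(\pi,\gamma)=\operatorname{conv}\bigcup_{u\in\mathcal U:\ \Delta(u)=\gamma}\ \frac1q\sum_{\rho\in\mathbb F_q}Q_{i+1}\big(\pi_\rho,u(\rho)\big)\qquad(i<T).\tag{2}$$

**Lemma 3.4.** *The set $Q_i(\pi,\gamma)$ contains every $x\in C$ with $\pi(x)=\gamma$. Each of its points is the mean of a distribution $\mu$ on $C$ such that $\mu(x)\le2h(T-i)/q$ whenever $\pi(x)\ne\gamma$.*

*Proof.* Both claims hold for $i=T$, and we use downward induction. For the first claim, choose $u=u^x$ in (2).

The second property is preserved under convex combinations. So consider a point $\frac1q\sum_\rho y_\rho$ belonging to a single $u$ in (2). Let $\mu_\rho$ be the distribution for $y_\rho$ given by induction, and put $\mu=\frac1q\sum_\rho\mu_\rho$.

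If $\pi(x)\ne\gamma$, then $\Delta(u^x)\ne\Delta(u)$. Thus $u^x\ne u$, and these pairs agree at fewer than $2h$ points. At every other $\rho$ we have $\pi_\rho(x)\ne u(\rho)$, so $\mu_\rho(x)\le2h(T-i-1)/q$. It follows that $\mu(x)\le2h/q+2h(T-i-1)/q$. ∎

*Proof of Theorem 3.* **Part (a).** For each class $C$ that meets $F$, let $Q^C=Q_0(\chi_F,(1,1))$. Since $2hT/q\le1/2$, Lemmas 3.2 and 3.4 give $F\cap C\subseteq Q^C\subseteq P$. Hence $P=\operatorname{conv}\bigcup_CQ^C$.

The sets defining $Q_T(\pi,\gamma)$ are accepted by automata with at most $p^{t-1}q^2$ states per layer, so Lemma 2.1 applies. Omitting the factors $1/q$ in (2) gives a tropical circuit for the polytopes $q^{T-i}Q_i(\pi,\gamma)$. We take the maximum over the classes and multiply the output by $q^{-T}$.

Since $|\mathcal U|=q^{4h}$ and $T\le q$, the size is $d^{O(t)}q^{O(m+h)}$. The claimed bound follows from $m+h=O(\log S/\log\log S)$ and $\log q=O(\log D+\log\log S)$.

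**Part (b).** For $x\in\{0,1\}^d$, let $\beta_g(x)$ indicate whether $w_g\circ x\in P_g$. At inputs, $\beta_g$ is a variable or the constant 1. Scalar gates leave it unchanged.

Let $g$ have predecessors $g_1,g_2$. If $g$ is a sum gate, then $w_g=w_{g_1}+w_{g_2}$. The only way to write $w_g\circ x$ as a sum of points of the two boxes is $w_{g_1}\circ x+w_{g_2}\circ x$. Thus $\beta_g=\beta_{g_1}\wedge\beta_{g_2}$.

Now let $g$ be a max gate. Since $w_g\circ x$ is a vertex of $[0,w_g]$, it lies in $P_g$ exactly when it lies in $P_{g_1}$ or $P_{g_2}$. It lies in $P_{g_j}$ exactly when $\beta_{g_j}(x)=1$ and $x$ vanishes on all coordinates where $w_{g_j}$ is smaller than $w_g$. Testing this takes $O(d)$ Boolean gates.

At the output gate $g$, we have $x\in F$ if and only if $x\le w_g$ and $\beta_g(x)=1$. ∎

## 4 Lower Bounds for Exact Computation

Call a set $G\subseteq\{0,1\}^d$ *$K$-thin* if it contains no sumset $A+B$ with $A,B\subseteq\mathbb N^d$ and $|A|=|B|=K$. The following is a simple form of the bound of Gashkov and Sergeev [GS12].

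**Lemma 4.1.** *If $G$ is $K$-thin and $|G|\ge K\ge2$, then every tropical circuit producing $G$ has size at least $|G|/K^3$.*

*Proof.* Let $Y_g=\{y\in\mathbb N^d:X_g+y\subseteq G\}$. Call $g$ large if $|X_g|\ge K$. A large gate has $|Y_g|<K$. The output is large and the inputs are not.

Given $v\in G$, descend from the output while maintaining a decomposition $v=x+y$ with $x\in X_g$ and $y\in Y_g$. At a max gate, we may move to a predecessor that produces $x$. At a sum gate, split $x$ into its two summands; we may move to either predecessor, adding the other summand to $y$. Continue as long as we can move to a large gate.

At the final gate, $x$ is produced by a predecessor that is not large, or is a sum of vectors from two such predecessors. There are at most $K^2$ possibilities for $x$ and fewer than $K$ for $y$. So each gate is final for at most $K^3$ vectors. ∎

*Proof of Theorem 1.* Put $r=\lfloor d/2\rfloor$. As in Graham and Sloane [GS80], choose a residue $j$ for which

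$$C=\Big\{x\in\{0,1\}^d:\ |x|=r,\ \sum_i ix_i\equiv j\pmod d\Big\}$$

has at least $\binom dr/d\ge2^d/(d(d+1))$ elements. Exchanging one element changes the residue, so distinct members of $C$ have distance at least 4.

Put $K=3d$, and identify $\{0,1\}^d$ with $\mathbb F_{2^d}$ through a basis over $\mathbb F_2$. Choose a uniformly random polynomial $\psi$ over this field of degree less than $K^2$. Let $G$ consist of those $x\in C$ for which the first bit of $\psi(x)$ is 1. These bits are uniform and $K^2$-wise independent.

Suppose that $A+B\subseteq\{0,1\}^d$ with $|A|=|B|=K$. Then $A$ and $B$ consist of 0-1 vectors on disjoint sets of coordinates, so the $K^2$ sums are distinct. Hence $G$ fails to be $K$-thin with probability at most $2^{2Kd-K^2}=2^{-3d^2}$. Moreover, $G$ and $C\setminus G$ have the same distribution, so $|G|\ge|C|/2$ with probability at least $1/2$.

Fix $\psi$ such that $G$ is $K$-thin and $|G|\ge|C|/2$. Our matroid is given by $\mathcal N=C\setminus G$.

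**Upper bound.** Multiplication in $\mathbb F_{2^d}$ is bilinear over $\mathbb F_2$, so it has circuits of polynomial size and depth $O(\log d)$. Repeated squaring evaluates $\psi$ in polynomial size and depth $O(\log^2d)$. The tests for $|x|=r$ and $x\in C$ fit within the same bounds. Lemma 3.1 and Theorem 3(a) now give (a).

**Lower bound.** A tropical circuit of size $s$ for $f_P$ produces exactly the bases. The bases with residue $j$ are exactly the members of $G$. By Lemma 2.1(b), a circuit of size $O(d^2s)$ produces $G$. Lemma 4.1 gives $d^2s=\Omega(2^d/d^5)$. ∎

*Proof of Corollary 5.* For the upper bound, use one neuron for each gate of the STC.

For the lower bound, consider an ICNN with integer weights and $s$ neurons. Setting all biases to zero preserves any positively homogeneous function that a network computes [HBDS23, Proposition 2.3]. Delete the neurons that have no path of nonzero weights to the output. Each neuron $v$ now computes the support function of a lattice polytope

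$$P_v=\operatorname{conv}\bigcup_{i=1,2}\Big(b_v^i+\sum_u\lambda^i_{uv}P_u\Big),$$

where $u$ ranges over earlier neurons, $\lambda^i_{uv}\in\mathbb N$, and $b_v^i\in\mathbb Z^d$.

As in [HL24, Proposition 3.2], translate every $P_v$ so that each coordinate has minimum zero. The recursion keeps its form, now with $b_v^i\in\mathbb N^d$. The translated output lies in $[0,1]^d$. By nonnegativity, so does every translated $P_v$. Thus each $b_v^i$ is a 0-1 vector, and a weight greater than one can only multiply $\{0\}$. After undoing the translation of the output, we obtain a tropical circuit of size $O(s(s+d))$ for $f_P$. Apply Theorem 1(b). ∎

## 5 Lower Bounds for Approximation

**The Matroids.** Let $p,k,\delta$ be as in Theorem 2. Put $n=p^2$, and let $q$ be the least prime greater than $n^3$. The points of the affine plane $\mathbb F_p^2$ are called *positions*. Fix $k$ directions in this plane. By a *line* we always mean a line in one of these directions, so there are $kp$ lines.

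The ground set is $\mathbb F_p^2\times\mathbb F_q$, of size $d=nq=\Theta(p^8)$. A *word* $z$ assigns a value $z_a\in\mathbb F_q$ to each position $a$. We identify it with the $n$-set of all pairs $(a,z_a)$. Fix distinct elements $\lambda_a\in\mathbb F_q$ and define

$$R=\Big\{z:\sum_a\lambda_a^jz_a=0\text{ for }j=0,\dots,k-2\Big\},\qquad\varphi_i(z)=\sum_{\ell\text{ in direction }i}\Big(\sum_{a\in\ell}z_a\Big)^2,$$

$$G_i=\{z\in R:\varphi_i(z)=0\},\qquad G=G_1\cap\dots\cap G_k.$$

By the Vandermonde argument, distinct words in $R$ differ in at least $k\ge2$ positions. Hence $\mathcal N=R\setminus G$ defines a sparse paving matroid of rank $n$. Let $P$ be its base polytope.

Warning's second theorem [War35] states that polynomials in $n$ variables over $\mathbb F_q$, with degrees summing to $\Delta<n$, have either no common zero or at least $q^{n-\Delta}$ of them. Since the zero word lies in $G$, we have

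$$|G|\ge q^{n-3k+1}.\tag{3}$$

**Lemma 5.1.** *Let $E$ be the family of $n$-subsets of the ground set that are not in $R$. Then*

$$kP=\operatorname{conv}\big(\{kx:x\in E\}\cup(G_1+\dots+G_k)\big).$$

*Proof.* The set of bases is $E\cup G$, so the right side contains $kP$.

Conversely, let $z^i\in G_i$ for each $i$, and let $z\in\mathcal N$. Some $G_i$ does not contain $z$. For this $i$, the sets $z^i$ and $z$ share at most $n-k$ elements. Thus $\frac1k\sum_i|z^i\cap z|\le n-1$, and the average of the characteristic vectors of $z^1,\dots,z^k$ satisfies (1). ∎

**Parse Trees.** A *parse tree* unfolds a circuit from its output, keeping one predecessor at every occurrence of a min gate and both predecessors at every occurrence of a sum gate. The produced vectors are exactly the vectors that count the variable leaves of a parse tree. A leaf labeled with the variable of $(a,\xi)$ *reads* position $a$.

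Suppose that a $(\min,+)$-circuit of size $s$ achieves factor $k-\delta$. It has two properties.

- **(A)** The support of every produced vector contains a basis.
- **(B)** Every $z\in G$ has a parse tree with support $z$ and at most $(k-\delta)n$ variable leaves.

For (A), use weight 0 on the support and weight 1 elsewhere. For (B), use weight 1 on $z$ and weight $kn$ elsewhere, and then apply (A).

Put $\gamma=\delta/(4k^3)$ and $M=\lceil16k^7/\delta^2\rceil$. For large $p$ we have $n/M\ge2$. Fix a tree as in (B) for each $z\in G$, and cut it into connected *pieces* as follows. While more than $n/M$ variable leaves remain, take a lowest node with more than $n/(2M)$ remaining variable leaves below it, and cut off its remaining subtree. What is left at the end is the last piece.

This gives at most $N=2kM+1$ pieces, each with at most $n/M$ variable leaves. Let $T(a)$ be the nonempty set of pieces that read position $a$.

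**Lemma 5.2.** *Put $\tau=\lceil\delta p/(2k^24^k)\rceil$. For each of these trees, there are a red-blue coloring of the pieces, distinct parallel lines $\ell_1,\dots,\ell_\tau$, and positions $a_j,b_j\in\ell_j$, such that every $a_j$ is read only in red pieces and every $b_j$ only in blue pieces.*

*Proof.* Call a position $a$ *light* if $|T(a)|\le k-1$. By (B), at least $\delta n/k$ positions are light. Call a line *split* if it contains light positions $a,b$ with $T(a)\cap T(b)=\emptyset$.

On each line $\ell$ that has a light position and is not split, fix a light position $a_\ell$ and put $K(\ell)=T(a_\ell)$. Then $|K(\ell)|<k$, and $T(a)$ meets $K(\ell)$ for every light $a\in\ell$.

Call a piece *dense on* a line if it reads at least $\gamma p$ positions of that line. Parallel lines are disjoint, so a piece is dense on at most $kp/(\gamma M)$ lines.

Consider a light position $a$ that lies on no split line. For each of the $k$ lines $\ell$ through $a$, choose a piece in $T(a)\cap K(\ell)$. There are two cases.

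1. Some chosen piece is not dense on its line. Counting the line, the piece, and then the position shows that this happens for at most $kp\cdot k\cdot\gamma p=\delta n/(4k)$ positions.

2. Every chosen piece is dense on its line. Since $|T(a)|<k$, two chosen pieces coincide. So $a$ is the unique intersection point of two lines $\ell,\ell'$ such that some piece in $K(\ell)$ is dense on $\ell'$. This happens for at most $kp\cdot k\cdot kp/(\gamma M)\le\delta n/(4k)$ positions.

Hence at least $\delta n/(2k)$ positions lie on split lines, and some direction has at least $\delta p/(2k^2)$ split lines. On each of them, fix light positions $a,b$ with $T(a)\cap T(b)=\emptyset$. A uniformly random coloring makes $T(a)$ red and $T(b)$ blue with probability at least $4^{-k}$. Some coloring therefore succeeds on at least $\tau$ lines. ∎

Fix the data of Lemma 5.2 for each $z\in G$, and number the pieces of its tree. The *skeleton* of $z$ records, for every piece, its parent piece, its color, and the gate at its root. The number $\sigma$ of skeletons satisfies

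$$\sigma\le N\big(2N(s+d+1)\big)^N.\tag{4}$$

The *signature* of $z$ consists of:

- its skeleton;
- the direction $i$ and the tuples $A=(a_1,\dots,a_\tau)$ and $B=(b_1,\dots,b_\tau)$;
- the values of $z$ outside $A\cup B$;
- the sums $\sum_{a\in A}\lambda_a^jz_a$ for $j=0,\dots,k-2$.

**Lemma 5.3.** *At most $q^\tau$ words of $G$ have any given signature.*

*Proof.* Let $z,z'$ have this signature. Their skeletons agree, so the red pieces of $z$ and the blue pieces of $z'$ fit together to form a parse tree. Its support is contained in the word $z''$ that equals $z$ on $A$ and $z'$ elsewhere. By (A), $z''$ is a basis. The last part of the signature gives $z''\in R$. Hence $z''\in G$.

Let $U,V\subseteq\mathbb F_q^\tau$ be the sets of restrictions to $A$ and to $B$ of the words with this signature. With all other values fixed, $\varphi_i$ takes the form

$$\alpha(u)+\beta(v)+2\langle u,v\rangle.$$

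We have just shown that it vanishes on $U\times V$. Since $q$ is odd, taking differences gives $\langle u-u',v-v'\rangle=0$ for all $u,u'\in U$ and $v,v'\in V$. The dimensions of the affine hulls of $U$ and $V$ therefore sum to at most $\tau$. Thus $|U||V|\le q^\tau$. ∎

*Proof of Theorem 2.* **Upper bounds.** The sets $E$ and $G_i$ are accepted by automata with $d^{O(k)}$ states per layer. Each automaton reads the ground set position by position. It counts the selected elements, records whether every position has exactly one, and maintains the $k-1$ linear sums. The automaton for $G_i$ visits the positions line by line in direction $i$. It also maintains the current line sum and the partial value of $\varphi_i$. Lemmas 2.1 and 5.1 give (a).

The basis test uses only counting and polynomials of degree at most two over a field with at most $d$ elements. It has Boolean circuits of size $d^{O(1)}$ and depth $(\log d)^{O(1)}$, with exponents independent of $k$. Lemma 3.1 and Theorem 3(a) give (b).

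**Lower bound.** There are at most $\sigma k\,n^{2\tau}q^{n-2\tau}q^{k-1}$ signatures. Lemma 5.3 and (3) give

$$\sigma\ge\frac1k\Big(\frac q{n^2}\Big)^\tau q^{2-4k}\ge n^\tau q^{-4k}.$$

Since $4^k\le\sqrt p$, we have $\tau=\Omega(\sqrt p/\log^2p)$. Also, $N=O(\log^8p)$ and $k\log q=O(\log^2p)$. Comparing with (4) yields $\log(s+d+1)=\Omega(\sqrt p/\log^9p)$, which proves (c) for large $p$. ∎

The lower bound used only (A) and (B). Consider the monotone Boolean function that tests whether a set contains a basis. Every read-$(k-1)$ circuit for it, in the sense of [Juk22], satisfies (A) and (B) with $\delta=1$. Replacing $\max$ by OR and $+$ by AND in part (a) gives a read-$k$ circuit for the same function. For every fixed $k\ge2$, the two sizes are thus $2^{d^{\Omega(1)}}$ and $d^{O(1)}$.

## 6 Transferring Lower Bounds for 2-CNF Polytopes

Let $P=\operatorname{conv}F$ be a nonempty face of a 2-CNF polytope, where $F\subseteq\{0,1\}^d$. Thus $F$ consists of the satisfying assignments with $a^\top x=b$, where $a^\top x\le b$ holds for all satisfying assignments. Fix an STC of size $s$ for $f_P$, and let $Z_g$ be the support of $w_g$.

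We say that a gate $g$ *serves* $v\in F$ if

$$v\in y+\lambda P_g\subseteq P\qquad\text{for some }\lambda>0\text{ and }y\in\mathbb R^d_{\ge0}.$$

The output gate serves every $v\in F$.

**Lemma 6.1.** *If $g$ serves $v$ through $y$ and $\lambda$, then $v=y+\lambda\,w_g\circ v$. If $g$ is a sum gate, both predecessors serve $v$. If $g$ is a max or scalar gate, some predecessor $g'$ serves $v$ and satisfies $v\cap Z_{g'}=v\cap Z_g$.*

*Proof.* Write $v=y+\lambda x$ with $x\in P_g$. If $v_i=0$, then $x_i=0$. If $v_i=1$, then $x$ maximizes coordinate $i$ over $P_g$, because $P\subseteq[0,1]^d$. Hence $x=w_g\circ v$.

At a sum gate, split $x$ into its two summands and absorb the contribution of either one into $y$. At a scalar gate, change $\lambda$. At a max gate, $x$ is a vertex of $[0,w_g]$, so it lies in $P_{g'}$ for some predecessor $g'$. Then $g'$ serves $v$ through $y$ and $\lambda$, and the first claim gives $w_{g'}\circ v=w_g\circ v$. ∎

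A set $W\subseteq[d]$ *splits* a family $C\subseteq F$ if $u_W+v_{\overline W}\in F$ for all $u,v\in C$. To verify this, it suffices to check that all these vectors satisfy the formula. Indeed, $u_W+v_{\overline W}$ and $v_W+u_{\overline W}$ sum to $u+v$, so both then attain $a^\top x=b$.

**Lemma 6.2.** *The sets that split $C$ are closed under complement and intersection. If $g$ serves every member of $C$, then $Z_g$ splits $C$.*

*Proof.* Closure under complement follows by exchanging $u$ and $v$. Satisfying assignments of a 2-CNF formula are closed under coordinatewise majority. The majority of $v$, $u_W+v_{\overline W}$, and $u_{W'}+v_{\overline{W'}}$ equals $u$ on $W\cap W'$ and $v$ elsewhere. This gives closure under intersection.

Now let $g$ serve $u$ and $v$. The proof of Lemma 6.1 gives $w_g\circ u\in P_g$. Using $y$ and $\lambda$ for $v$, we obtain

$$x=y+\lambda\,w_g\circ u=v+\lambda\,w_g\circ(u-v)\in P.$$

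Suppose that $u_{Z_g}+v_{\overline{Z_g}}$ violates a clause. This clause must have one literal $\ell$ on a variable in $Z_g$ and one literal $\ell'$ on a variable outside $Z_g$. Viewing literals as affine functions, we have $\ell(u)=0$ and $\ell'(v)=0$, and hence $\ell(v)=1$. It follows that $\ell(x)<1$ and $\ell'(x)=0$. This contradicts the inequality $\ell+\ell'\ge1$, which is valid for $P$. ∎

*Proof of Theorem 4.* Consider triples $(W,C,n)$ such that $C\subseteq F$ is nonempty, $W$ splits $C$, and $|v\cap W|\le n$ for all $v\in C$. Since $W$ splits $C$, the value $a^\top v_W$ is the same for all $v\in C$.

We recursively construct a formula that produces a set $X$ of 0-1 vectors supported on $W$, with the following properties.

1. $X$ contains $v_W$ for every $v\in C$.
2. For every $x\in X$ and $i\in W$, some $v\in C$ has $v_i=x_i$.
3. Every $x\in X$ satisfies $a^\top x=a^\top v_W$ for all $v\in C$.
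4. Every $x\in X$ satisfies all clauses whose variables lie in $W$.

For the triple $([d],F,d)$, these properties give $X=F$.

If $n\le1$, take $X=\{v_W:v\in C\}$, which needs at most $d$ max gates.

Let $n\ge2$. We claim that each $v\in C$ is served by a gate $g$ with

$$|v\cap W\cap Z_g|\le\tfrac23n\qquad\text{and}\qquad|(v\cap W)\setminus Z_g|\le\tfrac23n.\tag{5}$$

If $|v\cap W|\le\frac23n$, take the output gate. Otherwise, descend through serving gates using Lemma 6.1. At each sum gate, choose the predecessor $g$ with the larger value of $|v\cap W\cap Z_g|$. This value drops by a factor of at most two in each step, and it is at most 1 at inputs. When it first becomes at most $\frac23n$, it still exceeds $\frac13n$. This proves (5).

By descending further, we may assume that $g$ is not a scalar gate. Grouping the vectors by their gate therefore partitions $C$ into at most $s+d+1$ nonempty families $C_g$.

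By Lemma 6.2, both $W\cap Z_g$ and $W\setminus Z_g$ split $C_g$. Let $X'_g$ and $X''_g$ be the sets constructed for these two coordinate sets, with family $C_g$ and bound $\lfloor2n/3\rfloor$. Define

$$X=\bigcup_g\,(X'_g+X''_g).$$

Properties 1–3 follow directly by induction. So does property 4 for clauses that lie within one of the two parts.

Consider $x\in X'_g+X''_g$ and a clause on variables $i\in W\cap Z_g$ and $j\in W\setminus Z_g$. By property 2, there are $u,v\in C_g$ with $x_i=u_i$ and $x_j=v_j$. On this clause, $x$ agrees with $u_{Z_g}+v_{\overline{Z_g}}\in F$. So the clause is satisfied.

The recursion has depth $O(\log d)$ and branches at most $2(s+d+1)$ ways in each step. The formula therefore has size $(s+d)^{O(\log d)}$. ∎

## References

- [BBHSY25] E. Bakaev, F. Brunck, C. Hertrich, J. Stade, A. Yehudayoff. Better neural network expressivity: subdividing the simplex. Preprint, 2025.
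- [BJS01] P. Beame, T. S. Jayram, M. Saks. Time-space tradeoffs for branching programs. *J. Comput. Syst. Sci.* 63, 2001.
- [BRS93] A. Borodin, A. Razborov, R. Smolensky. On lower bounds for read-$k$-times branching programs. *Comput. Complexity* 3, 1993.
- [Edm71] J. Edmonds. Matroids and the greedy algorithm. *Math. Program.* 1, 1971.
- [FHW17] S. Fiorini, T. Huynh, S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. arXiv:1711.01358.
- [FL93] L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. *Theoret. Comput. Sci.* 113, 1993.
- [GKR15] S. Goldwasser, Y. T. Kalai, G. N. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM* 62, 2015.
- [GS12] S. B. Gashkov, I. S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sb. Math.* 203, 2012.
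- [GS80] R. L. Graham, N. J. A. Sloane. Lower bounds for constant weight codes. *IEEE Trans. Inf. Theory* 26, 1980.
- [HBDS23] C. Hertrich, A. Basu, M. Di Summa, M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *SIAM J. Discrete Math.* 37, 2023.
- [HHL23] C. Haase, C. Hertrich, G. Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. *ICLR*, 2023.
- [HL24] C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.
- [HS26] C. Hertrich, M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.
- [Hya79] L. Hyafil. On the parallel evaluation of multivariate polynomials. *SIAM J. Comput.* 8, 1979.
- [JS20] S. Jukna, H. Seiwert. Approximation limitations of pure dynamic programming. arXiv:2012.12831.
- [JS82] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.
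- [Juk22] S. Jukna. Notes on Boolean read-$k$ and multilinear circuits. arXiv:2207.08701.
- [Kor21] T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. *ICALP*, 2021.
- [LFKN92] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39, 1992.
- [Rot13] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.* 142, 2013.
- [Tha98] J. S. Thathachar. On separating the read-$k$-times branching program hierarchy. *STOC*, 1998.
- [War35] E. Warning. Bemerkung zur vorstehenden Arbeit von Herrn Chevalley. *Abh. Math. Sem. Univ. Hamburg* 11, 1935.
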